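\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\RR}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Sx}{\mathcal S}
\newcommand{\F}{\mathcal F}
\newcommand{\DD}{\Delta}
\newcommand{\Ep}{\varepsilon}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\am}{\operatorname{argmin}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\begin{center}
{\bf\Large Optimality of a Layered Subgradient Algorithm\\[1mm] for Every Symmetric Norm}\\[4mm]
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\section*{Abstract}

\noindent Anderson and Leith proved that lazy Subgradient on the simplex has $O(L_2^2/\DD)$ pseudo-regret for i.i.d costs with Euclidean norm at most $L_2$ and gap $\DD$, while keeping its $O(L_2\sqrt N)$ adversarial regret. We give a variant with no parameters that is minimax optimal in both settings, up to absolute constants, for every symmetric norm at once. For unit costs and $s_k=1/\|e_1+\dots+e_k\|$ the optimal pseudo-regret has order $\max_k s_k^2\log(ek)/\DD$. It is therefore dimension-free exactly when $s_k=O(1/\sqrt{\log k})$, whereas the Euclidean norm has $s_k=1/\sqrt k$. Our bound needs only finite variance, allows several optimal vertices, and follows from a distribution-dependent bound that involves all the gaps.

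\section{Introduction}

In this paper we give one algorithm for online learning on the simplex that is optimal against both adversarial and i.i.d costs, whichever symmetric norm is used to measure them. Following Anderson and Leith \cite{AL1} we call an algorithm \emph{universal} if it has $O(\sqrt N)$ regret in the first case and $O(1)$ pseudo-regret in the second. They proved that lazy Subgradient is universal, with constants suited to the Euclidean norm. Mourtada and Ga\"iffas \cite{MG} had proved the same for Hedge, with constants suited to the $\infty$-norm. Neither result implies the other. This leaves two questions: (i) which assumptions on the costs permit dimension-free pseudo-regret, and (ii) whether the learner has to choose a norm in advance. We answer both for symmetric norms.

On turn $n$ the learner has seen cost vectors $b_1,\dots,b_{n-1}\in\RR^d$, chooses an action $x_n$ in the simplex $\Sx$, and pays $b_n\cdot x_n$. Its \emph{regret} is its total cost minus that of the best vertex in hindsight. We write i.i.d cost vectors as $a_1,a_2,\dots$ and their mean as $a$. The \emph{pseudo-regret} is then $\Ex\sum_{n=1}^\infty a\cdot(x_n-x^*)$, where $x^*$ minimises $a\cdot x$ over $\Sx$. The \emph{gaps} are the numbers $a\cdot(e_j-x^*)$. Their average is $\overline\DD$ and the smallest positive one is $\DD$.

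The main theorem of \cite{AL1} bounds the pseudo-regret of suitably tuned Subgradient by $2L_2+(18L_2^2+72R_2^2)/\DD$, when $\|a_n\|_2\le L_2$ and $\|a_n-a\|_2\le R_2$. Now let $\|\cdot\|$ be any symmetric norm and put $s_k=1/\|e_1+\dots+e_k\|$. Without being told the norm, our algorithm has
\begin{align}
\text{pseudo-regret}\ &\le\ \overline\DD+C\,\max_{k\le d}\big\{s_k^2\log(ek)\big\}\,\frac{\Ex\|a_1-a\|^2}{\DD},\label{intro1}\\
\text{regret after $N$ turns}\ &\le\ C\Big(N\sum_{k\le\min\{d,2^N\}}\frac{s_k^2}{k}\Big)^{1/2}\max_{n\le N}\|b_n\|\label{intro2}
\end{align}
for an absolute constant $C$. Neither order can be improved, even by an algorithm that knows the norm and is designed for only one of the two settings.

\subsection{Related Work}

The closest results are those of \cite{AL1} and \cite{MG}. The latter gives pseudo-regret $O(L_\infty^2\log(d)/\DD)$ for Hedge when $\|a_n\|_\infty\le L_\infty$, with a matching lower bound. Anderson and Leith later extended their Euclidean bound to polytopes \cite{AL2}, and Tsuchiya and Ito \cite{TI} treat curved domains. On the simplex there are universal algorithms with second-order bounds \cite{GSE}, with robustness to corruption \cite{Amir,Ito}, and for heavy-tailed costs \cite{MEH,SI}. These measure the costs one coordinate at a time and keep a factor $\log d$. For example, with a unique optimal vertex and second moments at most $\theta$, Shibukawa and Ito \cite{SI} obtain $O(\theta\log(d)/\DD)$ for known $\theta$ and $O(\theta\log(dN)/\DD)$ for unknown $\theta$. A moment bound on each coordinate is weaker than the same bound on the $\infty$-norm, so we do not claim to subsume these results.

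A second approach is to combine Follow-the-Leader (FTL) with a worst-case algorithm, so that the regret is comparable with that of FTL on every sequence \cite{FlipFlop,Sani,SMART}. This transfers i.i.d bounds from FTL when the optimal vertex is unique. With several optimal vertices the regret of FTL can have order $\sqrt N$, and the comparison gives no constant bound, as noted in \cite{AL2}. The adversarial guarantee is also only that of the worst-case algorithm supplied.

Other norms have mostly been studied in the adversarial setting. There are algorithms for $p$-norms \cite{Gentile} and for sparse costs, including unknown sparsity \cite{KP}. For known centrally symmetric action and cost sets, a near-optimal regulariser always exists \cite{SST,GSJ}. One can adapt to a finite or one-parameter family of norms by combining several learners \cite{FKMS,Cut,GMS}. We know of no published algorithm that attains (\ref{intro1}) and (\ref{intro2}) together for all symmetric norms.

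\subsection{Results and Contribution}

Our main result is Theorem \ref{main}. It bounds the pseudo-regret by
$$\overline\DD+C\int_\DD^\infty\frac{\tau(u)^2}{u^2}\,du,$$
where $\tau(u)$ measures the noise among the vertices with gap at most $u$. This bound involves no choice of norm, and it implies (\ref{intro1}) for all symmetric norms. Theorem \ref{worst} gives (\ref{intro2}) for the same algorithm. Theorem \ref{plain} applies our analysis to unmodified Subgradient.

Section \ref{counter} gives matching lower bounds. For $p$-norms they match for each individual list of small gaps with a unique optimum. That section also shows why the algorithm must be modified. There is a norm for which both our bounds are dimension-free, while neither Subgradient nor Hedge has this property for any value of its parameter. Section \ref{tails} gives tail bounds. We have not optimised the numerical constants, and in the Euclidean case ours are larger than those of \cite{AL1}.

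The algorithm cuts the quadratic potential of Subgradient into about $\log_2d$ layers, one for each scale of probability, and learns a weight for each layer. The relative weights adapt to the norm. The total weight stays within a constant factor of the regret recently incurred, so on i.i.d costs it is controlled by the noise alone.

Several ingredients are borrowed. Tuning a potential by its own past errors comes from AdaHedge \cite{FlipFlop} and AdaFTRL \cite{OP}, and tuning many weights at once comes from AdaGrad \cite{DHS}. The idea of showing that bad vertices receive weight exactly zero is from \cite{AL1}. Our probabilistic argument combines localisation \cite{BBM} with the classical arguments of Hsu and Robbins \cite{HR} and Hoffmann-J{\o}rgensen \cite{HJ}.

\section{Terminology and Notation}

Let $d\ge2$. The components of $x\in\RR^d$ are $x(j)$, the coordinate vectors are $e_1,\dots,e_d$, their sum is $\one$, and their convex hull is $\Sx$. Logarithms are natural unless marked, and $C,c$ are positive absolute constants that may change between uses. For cost vectors $b_1,b_2,\dots$ put
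$$G_n=b_1+\dots+b_n,\qquad \min G_n=\min_jG_n(j),\qquad \Reg_n=\sum_{t=1}^nb_t\cdot x_t-\min G_n.$$

A norm $\|\cdot\|$ is \emph{symmetric} if it is unchanged by permuting coordinates or changing their signs. Such a norm is monotone in the absolute values of the coordinates. We always write $\|\cdot\|_2$ for the Euclidean norm.

\begin{definition}
For a symmetric norm and $k\le d$ put
$$s_k=\frac1{\|e_1+\dots+e_k\|},\qquad A_N^2=\sum_{j\le\min\{d,2^N\}}\frac{s_j^2}{j},\qquad B_k^2=\max_{j\le k}s_j^2\log(ej),\qquad B=B_d.$$
\end{definition}

Write $b^*_1\ge\dots\ge b_d^*$ for the sorted absolute values of the components of $b$. Monotonicity and the triangle inequality give
\begin{equation}\label{env}
b_k^*\le s_k\|b\|,\qquad s_1\ge s_2\ge\dots\ge s_d,\qquad s_1\le2s_2.
\end{equation}

The i.i.d cost vectors $a_n$ are assumed to have finite second moments. Put $\xi_n=a_n-a$ and $S_n=\xi_1+\dots+\xi_n$, and let $\F_n$ be generated by $a_1,\dots,a_n$. For the analysis we label the coordinates so that the gaps $\DD_j=a(j)-\min_la(l)$ satisfy $0=\DD_1\le\dots\le\DD_d$. We assume $\DD_d>0$, as otherwise there is nothing to prove. Several gaps may be zero.

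\begin{definition}
For $u>0$ let $k(u)$ be the number of $j$ with $\DD_j\le u$. Define the seminorm $|y|_u=\max_{j\le k(u)}|y(j)-y(1)|$ and put
$$\tau(u)^2=\sup_{n\ge1}\frac{\Ex|S_n|_u^2}{n},\qquad \Gamma=\int_\DD^\infty\frac{\tau(u)^2}{u^2}\,du.$$
\end{definition}

\section{Pseudo-Regret}

Let $m=\lceil\log_2d\rceil$. Divide $[0,1]$ into the intervals $I_i=[2^{-i},2^{1-i}]$ for $1\le i\le m$ and $I_{m+1}=[0,2^{-m}]$. Let $\Ep_i$ be the length of $I_i$ and $\phi_i(t)$ the length of $I_i\cap[0,t]$. We apply $\phi_i$ to vectors componentwise. The $i$th \emph{layer} is the convex differentiable function
$$\psi_i(x)=\frac1{\Ep_i}\sum_{j=1}^d\int_0^{x(j)}\phi_i(t)\,dt.$$
Since $0\le\phi_i\le\Ep_i$ and $\sum_i\phi_i(t)=t$, on the simplex we have
\begin{equation}\label{layers}
0\le\psi_i\le1,\qquad 0\le\partial_j\psi_i\le1,\qquad \sum_i\Ep_i\psi_i(x)=\tfrac12\|x\|_2^2.
\end{equation}
Lazy Subgradient with parameter $\eta$ plays $x_1=\one/d$ and takes $x_{n+1}$ to be the Euclidean projection of $-\eta G_n/\sqrt n$ onto $\Sx$. By (\ref{layers}) this point minimises $G_n\cdot x+\sum_i\lambda(i)\psi_i(x)$ for the weights $\lambda(i)=\Ep_i\sqrt n/\eta$. Algorithm 1 differs only in how it sets the weights.

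\begin{algorithm}[h]
\caption{Layered Subgradient}
\DontPrintSemicolon
play $x_1=\one/d$ and observe $b_1$\;
\For{$T=1,2,4,8,\dots$}{
reset $\lambda_T=0\in\RR^{m+1}$\;
\For{$n=T+1,\dots,2T$}{
let $F_{n-1}(x)=G_{n-1}\cdot x+\sum_i\lambda_{n-1}(i)\psi_i(x)$\;
play $x_n\in\am_{x\in\Sx}F_{n-1}(x)$ and observe $b_n$\;
find $z_n\in\am_{x\in\Sx}\{F_{n-1}(x)+b_n\cdot x\}$\;
$\delta_n=F_{n-1}(x_n)-F_{n-1}(z_n)+b_n\cdot(x_n-z_n)$\;
$v_{n,i}=\phi_i(x_n)-\phi_i(z_n)$ for each $i$\;
$g_{n,i}=\max\big\{0,\ b_n\cdot v_{n,i}-\frac{\lambda_{n-1}(i)}{2\Ep_i}\|v_{n,i}\|_2^2\big\}$ for each $i$\;
$\lambda_n(i)=\lambda_{n-1}(i)+\frac13\,\delta_n\,g_{n,i}\big/\sum_{i'}g_{n,i'}$ for each $i$\;
}}
\end{algorithm}

We read $0/0$ as $0$ and break ties by taking the minimiser of least Euclidean norm. Each minimisation is separable and piecewise quadratic, so it reduces to a search for one Lagrange multiplier. The letter $T$ always denotes a power of two, and turns $T+1,\dots,2T$ form \emph{epoch} $T$. The weights are reset in each epoch but the sum $G_n$ is not. When an epoch is fixed, $\lambda_n$, $F_n$ and $\Lambda_n=\sum_i\lambda_n(i)$ for $T\le n\le2T$ denote the values belonging to that epoch. In particular $\Lambda_T=0$.

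We first record the worst-case guarantee.

\begin{theorem}\label{worst}
For every symmetric norm, every $N$, and all cost vectors with $\|b_1\|,\dots,\|b_N\|\le L$, Algorithm 1 has
$$\Reg_N\le121\,A_NL\sqrt N.$$
\end{theorem}

\begin{proof}
This is proved in Appendix A.
\end{proof}

The next theorem is the main result.

\begin{theorem}\label{main}
For i.i.d cost vectors with finite second moments, Algorithm 1 has
\begin{equation}\label{main1}
\Ex\Big[\sum_{n=1}^\infty a\cdot(x_n-e_1)\Big]\le\overline\DD+6144\,\Gamma.
\end{equation}
Moreover, for every symmetric norm and every $R$ with $\Ex\|a_1-a\|^2\le R^2$,
\begin{equation}\label{main2}
\Gamma\le176R^2\int_\DD^\infty\frac{B_{k(u)}^2}{u^2}\,du\le\frac{176B^2R^2}{\DD}.
\end{equation}
\end{theorem}

The proof in \cite{AL1} pays for the early turns with the worst-case bound. We cannot do this, because $A_N/B$ can be arbitrarily large (see Section \ref{special}). Instead we look at the worst vertex used during an epoch. That vertex can only be used if the noise or the total weight is large, and the weight can only be large if the regret in the epoch is large. Apart from noise, that regret is controlled by the same worst vertex. The first two lemmas are proved in Appendix B.

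\begin{lemma}\label{support}
Let $x$ minimise $G\cdot x+\sum_i\lambda(i)\psi_i(x)$ over $\Sx$, where all $\lambda(i)\ge0$. If $x(j)>0$ then $G(j)\le\min G+\sum_i\lambda(i)$. Also $\min G=G(l)$ for some $l$ with $x(l)>0$.
\end{lemma}

\begin{lemma}\label{split}
On each turn of an epoch $0\le\delta_n\le\sum_ig_{n,i}$. Hence $\Lambda_n-\Lambda_{n-1}=\delta_n/3$ and $0\le\lambda_n(i)-\lambda_{n-1}(i)\le g_{n,i}/3$.
\end{lemma}

Next we show that the total weight tracks the regret from both sides.

\begin{lemma}\label{track}
For any cost vectors and $T\le n\le2T$ we have $2\Lambda_n\le\Reg_n-\Reg_T\le4\Lambda_n$.
\end{lemma}

\begin{proof}
All minima of functions are over $\Sx$. For $T<t\le n$ put $\gamma_t=\min F_t-\min_x\{F_{t-1}(x)+b_t\cdot x\}$. The weights are nondecreasing and $0\le\psi_i\le1$, so $0\le\gamma_t\le\Lambda_t-\Lambda_{t-1}$. The definition of $\delta_t$ gives
$$b_t\cdot x_t=\delta_t+\min F_t-\min F_{t-1}-\gamma_t.$$
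Sum over $t$ and use $\min F_T=\min G_T$ and $\sum_t\delta_t=3\Lambda_n$ to get
$$\Reg_n-\Reg_T=3\Lambda_n+(\min F_n-\min G_n)-\sum_{t=T+1}^n\gamma_t.$$
The bracket and the final sum both lie in $[0,\Lambda_n]$.
\end{proof}

Now let the costs be i.i.d. Define
$$h_T=\max\{\DD_j:\ x_t(j)>0\text{ for some }T<t\le2T\}.$$
The first turn contributes exactly $\overline\DD$, and so
\begin{equation}\label{epochsum}
\sum_{n=1}^\infty a\cdot(x_n-e_1)\le\overline\DD+\sum_TTh_T.
\end{equation}
For fixed $T$ and $u$, let $\chi_t$ be the indicator that $x_t$ is supported on $\{1,\dots,k(u)\}$. For $0\le n\le 2T$ put
$$M_n=\sum_{T<t\le n}\chi_t\,\xi_t\cdot(x_t-e_1).$$
Since $x_t$ is $\F_{t-1}$-measurable, this is a martingale, and $|M_t-M_{t-1}|\le|\xi_t|_u$. Define the event
$$E(T,u)=\Big\{\max_{n\le2T}\big(|M_n|+3|S_n|_u\big)\ge Tu/2\Big\}.$$

\begin{lemma}\label{key}
If $h_T>0$ then $E(T,u)$ occurs for every $u\in[h_T,2h_T]$.
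\end{lemma}

\begin{proof}
Write $h=h_T$. Choose $j$ and $T\le n<2T$ with $x_{n+1}(j)>0$ and $\DD_j=h$. Since $u\ge h$, every action in the epoch is supported on $\{1,\dots,k(u)\}$. Lemma \ref{support} gives
\begin{equation}\label{k1}
\Lambda_n\ge G_n(j)-G_n(1)\ge nh-|S_n|_u\ge Th-|S_n|_u.
\end{equation}
The same lemma gives $\min G_n=G_n(l)$ for some $l\le k(u)$. Therefore
$$G_n(1)-\min G_n=-n\DD_l+S_n(1)-S_n(l)\le|S_n|_u.$$
By Lemma \ref{track},
\begin{align*}
2\Lambda_n&\le\sum_{t=T+1}^na_t\cdot(x_t-e_1)+\big(G_n(1)-\min G_n\big)-\big(G_T(1)-\min G_T\big)\\
&\le Th+M_n+|S_n|_u.
\end{align*}
Together with (\ref{k1}) this gives $M_n+3|S_n|_u\ge Th\ge Tu/2$.
\end{proof}

The following lemma shows that these events are rare.

\begin{lemma}\label{rare}
For each $u>0$ we have $\displaystyle\sum_TT\,P\big(E(T,u)\big)\le6144\,\tau(u)^2/u^2$.
\end{lemma}

\begin{proof}
Write $\tau=\tau(u)$ and note that $\Ex|\xi_1|_u^2\le\tau^2$. Consider the martingale $X_n=(M_n,S_n)$ with the seminorm $|(M,S)|=(|M|+3|S|_u)/4$. Its increments satisfy $|X_t-X_{t-1}|\le|\xi_t|_u$. For $l\le2T$, convexity of the square gives
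$$\Ex\big[|X_{2T}-X_l|^2\,\big|\,\F_l\big]\le\tfrac14\Ex\big[(M_{2T}-M_l)^2\,\big|\,\F_l\big]+\tfrac34\Ex|S_{2T-l}|_u^2\le2T\tau^2.$$
Here we used the orthogonality of the increments of $M$ and the definition of $\tau$. The event $E(T,u)$ says that $\max_n|X_n|\ge3v$ for $v=Tu/24$. So Lemma \ref{HJ} in Appendix C gives
$$P\big(E(T,u)\big)\le2T\,P\big(|\xi_1|_u\ge Tu/24\big)+\min\{1,K/T\}^2,\qquad K=1152\,\tau^2/u^2.$$
Multiply by $T$ and sum over powers of two. Since $\sum_{T\le y}T^2\le\frac43y^2$, the first terms contribute at most $\frac83\Ex(24|\xi_1|_u/u)^2\le1536\tau^2/u^2$. The second terms contribute $\sum_{T\le K}T+\sum_{T>K}K^2/T\le4K=4608\tau^2/u^2$.
\end{proof}

The norm enters only through the last lemma, which is proved in Appendix C.

\begin{lemma}\label{type}
For every symmetric norm, $k\le d$ and $n\ge1$ we have $\Ex\max_{j\le k}S_n(j)^2\le44B_k^2\,n\,\Ex\|\xi_1\|^2$.
\end{lemma}

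\begin{proof}[Proof of Theorem \ref{main}]
Either $h_T=0$ or $h_T\ge\DD$. The interval $[h_T,2h_T]$ has length $h_T$, so in both cases Lemma \ref{key} gives $h_T\le\int_\DD^\infty 1_{E(T,u)}\,du$. By Tonelli's theorem and Lemma \ref{rare},
$$\Ex\sum_TTh_T\le\int_\DD^\infty\sum_TT\,P\big(E(T,u)\big)\,du\le6144\,\Gamma.$$
With (\ref{epochsum}) this proves (\ref{main1}). Since $|y|_u\le2\max_{j\le k(u)}|y(j)|$, Lemma \ref{type} gives $\tau(u)^2\le176B_{k(u)}^2R^2$. This proves (\ref{main2}).
\end{proof}

The proof also shows that almost surely $h_T=0$ for all but finitely many $T$. Thus Algorithm 1, like Subgradient, eventually plays only optimal actions.

\subsection{Particular Norms}\label{special}

The $p$-norm has $s_k=k^{-1/p}$, so both $A_N^2$ and $B^2$ are at most $\min\{1+p/2,\log(ed)\}$. For $p=\infty$ we recover the orders in \cite{MG}. For $p=2$ the pseudo-regret is at most $\overline\DD+C\,\Ex\|a_1-a\|_2^2/\DD$. Compared with \cite{AL1}, the term $L_2^2/\DD$ has gone and the almost sure bound on the noise has become a variance. Apart from the constant, this is the form of bound suggested by the simulations in \cite[Section 6]{AL1}.

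For a larger improvement, take $0<\gamma\le1$ and consider the symmetric norm
\begin{equation}\label{lognorm}
\|b\|_{[\gamma]}=\max_{k\le d}\frac{\log^\gamma(ek)}{k}\sum_{j\le k}b_j^*.
\end{equation}
Since $\log^\gamma(ek)/k$ decreases in $k$, we have $s_k=\log^{-\gamma}(ek)$.

For $\gamma=1$ we get $B=1$ and $A_N^2\le2$. On the unit ball, Algorithm 1 then has regret $O(\sqrt N)$ and pseudo-regret $O(1/\DD)$ in every dimension. That ball contains both $e_1$ and $\one/\log(ed)$. So the pseudo-regret bounds of \cite{AL1} and \cite{MG} have orders at least $d/(\DD\log^2(ed))$ and $\log(d)/\DD$ respectively.

For $\gamma=1/2$ we have $\|b\|_{[1/2]}\le\min\{\|b\|_2,\sqrt{\log(ed)}\,\|b\|_\infty\}$ and still $B=1$. However $A_N^2\ge\log\log(ed)$ once $2^N\ge d$. Here the pseudo-regret is dimension-free although, by Theorem \ref{lowadv}, the worst-case regret cannot be.

\subsection{Unmodified Subgradient}

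The same argument strengthens the main theorem of \cite{AL1} for the algorithm considered there.

\begin{theorem}\label{plain}
For i.i.d cost vectors with finite second moments, lazy Subgradient with parameter $\eta$ has pseudo-regret at most $\overline\DD+14/(\eta^2\DD)+6144\,\Gamma$.
\end{theorem}

\begin{proof}
Define $h_T$ and $E(T,u)$ from the actions of Subgradient. Suppose $h_T>0$ and $u\in[h_T,2h_T]$. The total weight after $n$ turns is $\sqrt n/\eta$. As in (\ref{k1}), some $T\le n<2T$ has $nh_T\le\sqrt n/\eta+|S_n|_u$, and so
$$h_T\le\frac1{\eta\sqrt T}+\frac{|S_n|_u}T.$$
If $h_T>2/(\eta\sqrt T)$ then $Th_T\le2|S_n|_u$, so $E(T,u)$ occurs. As before, such epochs contribute at most $6144\,\Gamma$ to the expectation of (\ref{epochsum}). Every other epoch with $h_T>0$ has $Th_T\le2\sqrt T/\eta$ and $\sqrt T\le2/(\eta\DD)$. These contribute at most $4(2+\sqrt2)/(\eta^2\DD)$ in total.
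\end{proof}

\section{Counterexamples}\label{counter}

We first construct cost sequences on which no algorithm beats Algorithm 1 by more than a constant factor. The competing algorithm may be randomised and may know the norm, the values of the gaps, and which setting it faces. We then show that Subgradient and Hedge fall short of these rates.

\subsection{No Algorithm Does Better}

The first construction hides the optimal vertex among $k$ noisy ones, as in the lower bound of \cite{MG}, and applies this idea at every scale of gap.

\begin{theorem}\label{lowiid}
Fix a symmetric norm, $2\le k\le d$, and numbers $0=\DD_1<\DD_2\le\dots\le\DD_d$ with $\DD_k\le s_k/4$. For every algorithm there are i.i.d cost vectors that have these gaps in some order, satisfy $\|a_n-a\|\le1$, and give pseudo-regret at least
$$c\,s_k^2\sum_{j=2}^k\frac1{j\DD_j}.$$
If $\DD_2=\dots=\DD_d$ then they also satisfy $\|a_n\|\le1$.
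\end{theorem}

\begin{proof}
Put $\sigma=s_k/2$. Let $\pi$ be a uniformly random permutation of $\{1,\dots,k\}$, extended by $\pi(j)=j$ for $j>k$. Given $\pi$, set
$$a_n(\pi(j))=\sigma\omega_{n,j}-\DD_k\quad(j\le k),\qquad a_n(j)=\DD_j-\DD_k\quad(j>k),$$
where the $\omega_{n,j}\in\{-1,1\}$ are independent with means $\DD_j/\sigma\in[0,1/2]$. Coordinate $\pi(j)$ has gap $\DD_j$. The vector $a_n-a$ has at most $k$ nonzero components, each of size at most $s_k$, so its norm is at most $1$. The same holds for $a_n$ when the positive gaps are equal. It suffices to bound the pseudo-regret averaged over $\pi$. With $y_n(j)=\Ex[x_{n+1}(\pi(j))]$ this average is
\begin{equation}\label{cake}
\int_0^\infty\sum_{n\ge0}\ \sum_{j>k(u)}y_n(j)\,du.
\end{equation}

Put $\kappa(u)=\min\{k,k(u)\}$ and let $j,l\le\kappa(2u)$. Let $\pi'$ be $\pi$ with its values at $j$ and $l$ exchanged. Let $Z$ be the likelihood ratio of $a_1,\dots,a_n$ under $\pi'$ against $\pi$. Given $\pi$, it is a product of at most $2n$ independent positive factors $1+Y$, with $\Ex Y=0$ and $|Y|\le2|\DD_j-\DD_l|/\sigma\le4u/\sigma$. Hoeffding's lemma gives $\Ex(1+Y)^6\le\Ex e^{6Y}\le e^{288u^2/\sigma^2}$. The permutation $\pi'$ is also uniform and $\pi'(j)=\pi(l)$. Since $0\le x_{n+1}(\pi(l))\le1$, H\"older's inequality gives
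\begin{equation}\label{swap}
y_n(j)=\Ex\big[x_{n+1}(\pi(l))\,Z\big]\le y_n(l)^{5/6}\,e^{96nu^2/\sigma^2}.
\end{equation}

Let $U$ be the set of $u>0$ for which $K=\kappa(2u)$ satisfies $K\ge2$ and $\kappa(u)\le K^{2/3}$. For $u\in U$ we have $\kappa(u)<k$, so $\kappa(u)=k(u)$. For each $n$ some $l\le K$ has $y_n(l)\le1/K$. Hence (\ref{swap}) gives
$$\sum_{j\le k(u)}y_n(j)\le K^{-1/6}e^{96nu^2/\sigma^2}\le K^{-1/12}\le2^{-1/12}\qquad\text{for }0\le n\le\frac{\sigma^2\log K}{1152u^2}.$$
Therefore (\ref{cake}) is at least $c\sigma^2\int_Uu^{-2}\log\kappa(2u)\,du$. Now put
\begin{equation}\label{harm}
H=\int_0^\infty\frac{\log\kappa(u)}{u^2}\,du=\sum_{j=2}^k\frac1{\DD_j}\log\frac j{j-1}.
\end{equation}
A change of variable gives $\int_0^\infty u^{-2}\log\kappa(2u)\,du=2H$. Outside $U$ we have $\log\kappa(2u)\le\frac32\log\kappa(u)$, so the integral over $U$ is at least $H/2$. Finally $\log\frac j{j-1}\ge\frac1j$.
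\end{proof}

The second construction is the familiar halving adversary, with phase lengths fitted to the norm.

\begin{theorem}\label{lowadv}
For every symmetric norm, every $N$ and every algorithm, there are cost vectors with all $\|b_n\|\le1$ and $\Ex[\Reg_N]\ge\frac18A_N\sqrt N$.
\end{theorem}

\begin{proof}
Put $r=\min\{\lfloor\log_2d\rfloor,N\}$ and $h=\lceil r/2\rceil$ and $D=\sum_{i=1}^hs_{2^i}^2$. By (\ref{env}),
$$A_N^2\le\sum_{i=0}^rs_{2^i}^2\le5\sum_{i=1}^rs_{2^i}^2\le10D.$$
Let $N_i=\lceil Ns_{2^i}^2/(2D)\rceil$ for $1\le i\le h$. These integers sum to less than $N/2+h\le N+1/2$, and hence to at most $N$.

Start with $2^h$ surviving coordinates and run phases $i=h,h-1,\dots,1$. In phase $i$ split the $2^i$ survivors into halves. Let $b$ equal $s_{2^i}$ on one half, $-s_{2^i}$ on the other, and zero elsewhere, so $\|b\|=1$. For $N_i$ turns use the cost vector $\pm b$ with independent fair signs. Then keep the half that was cheaper during the phase. Any turns left at the end have zero cost.

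Every algorithm has expected cost zero. A sum $\Sigma$ of $n$ fair signs has $\Ex|\Sigma|\ge(\Ex\Sigma^2)^{3/2}/(\Ex\Sigma^4)^{1/2}\ge\sqrt{n/3}$ by H\"older's inequality. So the expected regret against the last survivor is at least
$$\sum_{i=1}^hs_{2^i}\sqrt{N_i/3}\ge\sqrt{ND/6}\ge A_N\sqrt{N/60}.$$
The costs do not depend on the actions, so some fixed realisation does at least as well.
\end{proof}

We can now state the sense in which Algorithm 1 is optimal. The minimax value of a class of cost sequences is the infimum over algorithms of the supremum over the class.

\begin{theorem}\label{optimal}
The following hold with absolute implied constants, and Algorithm 1 attains all of these orders simultaneously.
\begin{enumerate}
\item[(a)] For every symmetric norm and every $N$, the minimax regret over $\|b_n\|\le L$ is $\Theta(A_NL\sqrt N)$.
\item[(b)] For every symmetric norm and $0<\DD\le s_1L/(8\sqrt{\log(ed)})$, the minimax pseudo-regret over i.i.d costs with $\|a_n\|\le L$ and smallest positive gap $\DD$ is $\Theta(B^2L^2/\DD)$.
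\item[(c)] Let $1\le p\le\infty$ and $k_p=\min\{d,\lfloor2^p\rfloor\}$. Fix $0=\DD_1<\DD_2\le\dots\le\DD_d$ with $\DD_{k_p}\le R/8$. The minimax pseudo-regret over i.i.d costs that have these gaps in some order and $\Ex\|a_1-a\|_p^2\le R^2$ is
$$\Theta\Big(\overline\DD+R^2\sum_{j=2}^{k_p}\frac1{j\DD_j}\Big).$$
\end{enumerate}
\end{theorem}

\begin{proof}
By scaling we may take $L=R=1$. Part (a) is Theorems \ref{worst} and \ref{lowadv}.

For (b) we have $\|a_n-a\|\le2$, and all gaps are at most $2s_1\le2B$. So $\overline\DD\le4B^2/\DD$, and Theorem \ref{main} gives the upper bound with no restriction on $\DD$. For the lower bound let $k$ maximise $s_k^2\log(ek)$, and replace $k$ by $2$ if it equals $1$. By (\ref{env}) we have $s_k^2\log(ek)\ge B^2/4\ge s_1^2/4$, and hence $\DD\le s_k/4$. Apply Theorem \ref{lowiid} with equal positive gaps and use $\sum_{j=2}^k1/j\ge c\log(ek)$.

For (c), each $2\le k\le d$ has $B_k^2\le\min\{\log(ek),1+p/2\}\le C\log\min\{k,k_p\}$. So (\ref{main2}) gives $\Gamma\le CH$, where $H$ is (\ref{harm}) with $k=k_p$. The upper bound follows from $\log\frac j{j-1}\le\frac2j$. Since $s_{k_p}\ge1/2$, Theorem \ref{lowiid} gives the second term of the lower bound. The first term is the expected cost of turn one when the coordinates are put in random order.
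\end{proof}

We do not determine the minimax value for a fixed list of gaps under a general symmetric norm.

\subsection{Subgradient and Hedge are not Optimal}

Consider the norm $\|\cdot\|_{[1]}$ from (\ref{lognorm}). Call an algorithm \emph{$(\alpha,\beta)$-universal} if, for costs in the unit ball, it has regret at most $\alpha\sqrt N$ for all $N$ and i.i.d pseudo-regret at most $\beta^2/\DD$. Algorithm 1 has this property with absolute constants $\alpha$ and $\beta$. By Hedge with parameter $\eta$ we mean $x_1=\one/d$ and $x_{n+1}(j)\propto\exp(-\eta G_n(j)/\sqrt n)$.

\begin{example}
Let $d\ge4$ be even and let $\eta>0$ be arbitrary. If Subgradient is $(\alpha,\beta)$-universal then $\alpha\beta\ge d/(4\log^2(ed))$. If Hedge is $(\alpha,\beta)$-universal then $\alpha\beta\ge\log(d-1)/6$.
\end{example}

\begin{proof}
The constant sequence $a_n=-e_1$ has $\DD=1$. On turn $n+1$ Subgradient puts weight $(1-1/d)\max\{0,1-\eta\sqrt n\}$ on the suboptimal vertices. This is at least $1/4$ for $0\le n\le1/(4\eta^2)$, so $\beta\ge1/(4\eta)$. Next alternate the costs $b$ and $-b$, where half the components of $b$ equal $s_d=1/\log(ed)$ and half equal $-s_d$. After an even number of turns every vertex has total cost zero. Odd turns cost the algorithm zero. On large even turns the action is $\one/d-\eta b/\sqrt{n-1}$, which costs $\eta ds_d^2/\sqrt{n-1}$. Letting $N\to\infty$ gives $\alpha\ge\eta ds_d^2$.

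Against $a_n=-e_1$, Hedge has $x_{n+1}(1)\le1/2$ while $\eta\sqrt n\le\log(d-1)$. So $\beta\ge\log(d-1)/(\sqrt2\eta)$. Next alternate $-e_1$ and $-e_2$. For even $N$ the best vertex has total cost $-N/2$. Hedge pays at least $-\frac12$ on odd turns and at least $-\frac12+\frac12\tanh\frac{\eta}{2\sqrt{n-1}}$ on even turns. Letting $N\to\infty$ gives $\alpha\ge\eta/4$.
\end{proof}

\section{Tail Bounds}\label{tails}

The tail bound in \cite[Section 5]{AL1} has fluctuations on a Euclidean scale. For Algorithm 1 they depend only on the $\infty$-norm of the noise, with no factor of $\log d$.

\begin{theorem}\label{tail}
For i.i.d cost vectors with $\|a_n-a\|_\infty\le R$ and every $t\ge0$, Algorithm 1 has
$$P\Big(\sum_{n=1}^\infty a\cdot(x_n-e_1)>\overline\DD+C\Gamma+\frac{CR^2}{\DD}(1+t)\Big)\le e^{-t}.$$
\end{theorem}

\begin{proof}
We may assume $R>0$. Fix $u$ and $T\ge2048\tau(u)^2/u^2$, and put $Y=\max_{n\le2T}|S_n|_u$. On $E(T,u)$ either $Y\ge Tu/8$ or $\max_n|M_n|\ge Tu/8$. Doob's inequality gives $\Ex Y\le2\sqrt{2T}\,\tau(u)\le Tu/16$. Changing one cost vector changes $Y$ by at most $4R$. The martingale $M$ has $T$ increments of size at most $2R$. So the inequalities of McDiarmid and Azuma--Hoeffding give
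$$P\big(E(T,u)\big)\le3\exp\Big(-\frac{Tu^2}{4096R^2}\Big).$$
For $l\ge0$ put
$$u_l=2^l\DD,\qquad K_l=\frac{2048\,\tau(u_l)^2+4096R^2(t+l+3)}{u_l^2}.$$
The probability that $E(T,u_l)$ occurs for some $l$ and some power of two $T\ge K_l$ is at most $\sum_{l\ge0}6e^{-(t+l+3)}\le e^{-t}$. Suppose this does not happen. If $h_T>0$ then some $u_l$ lies in $[h_T,2h_T]$, and Lemma \ref{key} forces $T<K_l$. Hence $\sum_TTh_T\le\sum_l2K_lu_l$. Since $\tau$ is nondecreasing,
$$\sum_{l\ge0}\frac{\tau(u_l)^2}{u_l}\le2\sum_{l\ge0}\int_{u_l}^{2u_l}\frac{\tau(u)^2}{u^2}\,du=2\Gamma.$$
Also $\sum_{l\ge0}(t+l+3)/u_l=(2t+8)/\DD$. The result now follows from (\ref{epochsum}).
\end{proof}

\section*{Appendix A: Regret in the General Setting}

By Lemma \ref{track} it is enough to bound the total weight in each epoch. The point is that only $O(2^i)$ coordinates can reach layer $i$, and the norm limits the costs on so few coordinates.

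\begin{proof}[Proof of Theorem \ref{worst}]
Fix an epoch $T<N$ and consider its turns $T<n\le N'=\min\{2T,N\}$. Let $J_{n,i}$ be the support of $v_{n,i}$ and let $k_{n,i}$ be its size.

For $i\le m$ the function $\phi_i$ vanishes on $[0,\Ep_i]$. So each $j\in J_{n,i}$ has $y(j)>\Ep_i$, where $y(j)=\max\{x_n(j),z_n(j)\}$. We have $\sum_jy(j)\le2$, and the numbers $2^{-i}$ below $y(j)$ sum to at most $2y(j)$. Also $\Ep_{m+1}k_{n,m+1}\le2^{-m}d\le1$. Therefore
\begin{equation}\label{count}
\Ep_ik_{n,i}\le2,\qquad\sum_i\Ep_ik_{n,i}\le5.
\end{equation}
Put $q_{n,i}=\Ep_i\sum_{j\in J_{n,i}}b_n(j)^2$. Then
\begin{equation}\label{gq}
2\lambda_{n-1}(i)\,g_{n,i}\le q_{n,i},\qquad g_{n,i}^2\le\Ep_ik_{n,i}\,q_{n,i}.
\end{equation}
The first inequality is trivial if $\lambda_{n-1}(i)=0$. Otherwise it follows by maximising the quadratic in the definition of $g_{n,i}$ over vectors supported on $J_{n,i}$. The second is Cauchy--Schwarz, since the components of $v_{n,i}$ have size at most $\Ep_i$.

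Now we bring in the norm. Set $s_j=0$ for $j>d$ and $Q(k)=\sum_{j\le k}s_j^2$. For all $i\ge1$ define $K_i=2^{\lfloor(i-1)/2\rfloor}$ and $w_i=Q(K_i)/K_i$. The function $Q(k)$ is nondecreasing and $Q(k)/k$ is nonincreasing. Hence $w_1\ge w_2\ge\dots>0$, and $Q(k)\le(k+K_i)w_i$ for every $k\ge0$. For $i\le m+1$ put $p_{n,i}=\Ep_i(k_{n,i}+K_i)$. We have $\sum_{i\ge1}2^{-i}K_i=3/2$, and so $\sum_{i\le m+1}\Ep_iK_i\le2$. With (\ref{env}) and (\ref{count}) this gives
\begin{equation}\label{qp}
q_{n,i}\le L^2w_ip_{n,i},\qquad\sum_ip_{n,i}\le7.
\end{equation}
Each power of two occurs twice among the $K_i$, so
\begin{equation}\label{W}
W:=\sum_{i=1}^Nw_i\le2\sum_{r=0}^N2^{-r}Q(2^r)\le4\sum_{k\le2^N}\frac{s_k^2}k=4A_N^2.
\end{equation}

Lemma \ref{split} with (\ref{count}) and (\ref{gq}) gives
$$\lambda_n(i)^2-\lambda_{n-1}(i)^2\le\tfrac23\lambda_{n-1}(i)g_{n,i}+\tfrac19g_{n,i}^2\le\tfrac59q_{n,i}.$$
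Sum over the at most $T$ turns and use (\ref{qp}) to get $\sum_i\lambda_{N'}(i)^2/w_i\le4L^2T$. By Cauchy--Schwarz, the layers with $i\le N$ have total weight at most $2L\sqrt{TW}$.

For any layers with $i>N$, the bounds (\ref{gq}) and (\ref{qp}) give $g_{n,i}\le Lp_{n,i}\sqrt{w_N}$. By Lemma \ref{split} their total weight is at most $\frac73LT\sqrt{w_N}$. This is at most $\frac73L\sqrt{TW}$, because $Tw_N\le Nw_N\le W$.

Thus $\Lambda_{N'}\le\frac{13}3L\sqrt{TW}$. Lemma \ref{track} and (\ref{W}) give $\Reg_{N'}-\Reg_T\le\frac{104}3A_NL\sqrt T$. Finally $\Reg_1\le2s_1L\le2A_NL$ and $\sum_{T<N}\sqrt T\le(2+\sqrt2)\sqrt N$. Adding the epochs proves the theorem, since $2+\frac{104}3(2+\sqrt2)<121$.
\end{proof}

\section*{Appendix B: Convex Geometry}

\begin{proof}[Proof of Lemma \ref{support}]
Write $\Psi=\sum_i\lambda(i)\psi_i$ and suppose $x(j)>0$. Moving a little mass from $j$ to any $l$ cannot lower the objective. Hence
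$$G(j)\le G(j)+\partial_j\Psi(x)\le G(l)+\partial_l\Psi(x).$$
By (\ref{layers}) we have $\partial_l\Psi\le\sum_i\lambda(i)$, which proves the first claim. If $x(l)=0$ then $\partial_l\Psi(x)=0$, and so $G(j)\le G(l)$. This proves the second.
\end{proof}

\begin{proof}[Proof of Lemma \ref{split}]
We have $\delta_n\ge0$ by the choice of $z_n$. Each $\phi_i$ is piecewise linear with slopes in $\{0,1\}$. So for $\alpha,\beta\in[0,1]$, in either order,
$$\int_\alpha^\beta\big(\phi_i(t)-\phi_i(\alpha)\big)\,dt\ge\int_\alpha^\beta\big(\phi_i(t)-\phi_i(\alpha)\big)\phi_i'(t)\,dt=\tfrac12\big(\phi_i(\beta)-\phi_i(\alpha)\big)^2.$$
Apply this to each coordinate and each layer to get
$$F_{n-1}(z_n)-F_{n-1}(x_n)\ge\nabla F_{n-1}(x_n)\cdot(z_n-x_n)+\sum_i\frac{\lambda_{n-1}(i)}{2\Ep_i}\|v_{n,i}\|_2^2.$$
The gradient term is nonnegative because $x_n$ minimises $F_{n-1}$ over $\Sx$. Since $x_n-z_n=\sum_iv_{n,i}$, it follows that
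$$\delta_n\le\sum_i\Big(b_n\cdot v_{n,i}-\frac{\lambda_{n-1}(i)}{2\Ep_i}\|v_{n,i}\|_2^2\Big)\le\sum_ig_{n,i}.$$
In particular $\delta_n=0$ when all $g_{n,i}=0$. The remaining claims follow from the update rule.
\end{proof}

\section*{Appendix C: Probability}

We use the following standard inequalities. See for example \cite{BLM,LT}.
\begin{itemize}
\item \emph{Doob.} A nonnegative submartingale $Y_0,\dots,Y_r$ has $P(\max_nY_n\ge v)\le\Ex Y_r^2/v^2$ and $\Ex\max_nY_n^2\le4\Ex Y_r^2$.
\item \emph{Hoeffding's lemma.} If $\Ex Y=0$ and $|Y|\le\rho$ then $\Ex e^{\theta Y}\le e^{\theta^2\rho^2/2}$.
\item \emph{Azuma--Hoeffding.} A real martingale that starts at zero and has increments bounded by constants $\rho_t$ satisfies $P(\max_n|M_n|\ge v)\le2\exp\big(-v^2/(2\sum_t\rho_t^2)\big)$.
\item \emph{McDiarmid.} If $Y$ is a function of $r$ independent variables, and changing one of them changes $Y$ by at most $\rho$, then $P(Y\ge\Ex Y+v)\le\exp\big(-2v^2/(r\rho^2)\big)$.
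\item \emph{Symmetrisation.} For independent centred vectors $\xi_t$, independent fair signs $\omega_t$ and any seminorm, $\Ex|\sum_t\xi_t|^2\le4\Ex|\sum_t\omega_t\xi_t|^2$.
\end{itemize}

The next lemma is the stopping argument of Hoffmann-J{\o}rgensen \cite{HJ}, written for martingales.

\begin{lemma}\label{HJ}
Let $0=X_0,X_1,\dots,X_r$ be a martingale in a finite-dimensional space with a seminorm $|\cdot|$. Suppose $\Ex[|X_r-X_l|^2\mid\F_l]\le V$ for all $l\le r$, where $V$ is a constant. Then for $v>0$,
$$P\Big(\max_{n\le r}|X_n|\ge3v\Big)\le\sum_{t=1}^rP\big(|X_t-X_{t-1}|\ge v\big)+\min\{1,V/v^2\}^2.$$
\end{lemma}

\begin{proof}
Put $\theta=\min\{1,V/v^2\}$. Doob's inequality, applied conditionally, gives
$$P\Big(\max_{l\le n\le r}|X_n-X_l|\ge v\ \Big|\ \F_l\Big)\le\theta$$
for each $l$. Let $\nu$ be the first $l$ with $|X_l|\ge v$. The case $l=0$ shows $P(\nu\le r)\le\theta$. Suppose $\max_n|X_n|\ge3v$ and every increment is smaller than $v$. Then $|X_\nu|<2v$, and so $\max_{n\ge\nu}|X_n-X_\nu|\ge v$. The probability of this is at most $\sum_{l\le r}P(\nu=l)\,\theta\le\theta^2$.
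\end{proof}

It remains to prove Lemma \ref{type}. The expression $\max_js_j\sqrt{\log(ej)}$ is familiar as the order of the largest absolute value of independent centred Gaussians with standard deviations $s_j$. In our case the large coordinates may move from turn to turn, so we first average over them.

\begin{proof}[Proof of Lemma \ref{type}]
For $j\le l$ we have $\log(el)/\log(ej)\le1+\log(l/j)$. Also $\sum_{j\le l}\log(l/j)=\log(l^l/l!)\le l$. So for $l\le k$,
\begin{equation}\label{avg}
\frac1l\sum_{j\le l}s_j^2\le\frac{B_k^2}l\sum_{j\le l}\frac1{\log(ej)}\le\frac{2B_k^2}{\log(el)}.
\end{equation}
Condition on $\xi_1,\dots,\xi_n$. Put $V=\sum_t\|\xi_t\|^2$ and $\sigma_j^2=\sum_t\xi_t(j)^2$ for $j\le k$. By (\ref{env}), any $l$ of the numbers $\sigma_j^2$ sum to at most $V\sum_{j\le l}s_j^2$. Hence by (\ref{avg}) the $l$th largest of them is at most $2B_k^2V/\log(el)$.

Let $Y=\max_{j\le k}\big(\sum_t\omega_t\xi_t(j)\big)^2$ for independent fair signs $\omega_t$. For $w\ge2$, Azuma--Hoeffding and a union bound give
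$$P\big(Y>4B_k^2Vw\mid\xi_1,\dots,\xi_n\big)\le2\sum_{l\ge1}(el)^{-w}\le4e^{-w}.$$
Integrating shows that the conditional mean of $Y$ is at most $4B_k^2V(2+4e^{-2})\le11B_k^2V$. Since $\Ex V=n\,\Ex\|\xi_1\|^2$, symmetrisation completes the proof.
\end{proof}

\end{document}
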